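# How Many Stages of Bridge Matching Does a Wasserstein Barycentre Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based barycentre solvers repeatedly fit a Markov process to sampled paths and simulate it to produce new training data. We determine how many such stages are needed in the worst case. We consider all discrete-time schemes of this form, with marginals in the unit ball of $\mathbb R^d$, and assume only that each fitted model has small excess loss on its own training distribution. With polynomial batch sizes and path lengths, and inverse-polynomial loss, reaching a small constant accuracy requires $\Omega(d/\log d)$ sequential stages. This holds for every choice of reference process, noise schedule and communication between edges, even when the optimal maps are smooth and close to the identity. The order $d/\log d$ is attained if the computation within a stage is unrestricted. We also show that polynomially many stages suffice for every tree when all operations other than fitting run in polynomial time. That scheme uses error-correcting codes and is not practical, but it rules out a superpolynomial lower bound in this model.

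## 1 Introduction

A diffusion model needs one round of regression: an accurate score is enough for sampling, under very weak assumptions on the data (Chen et al., 2023). Flow-based solvers for Optimal Transport (OT) and the Schrödinger Bridge (SB) instead train a sequence of models, each on the output of the previous ones. Both Iterative Proportional Fitting (IPF; De Bortoli et al., 2021) and Iterative Markovian Fitting (IMF; Shi et al., 2023; Peluchetti, 2023) work this way.

Howard, Potaptchik and Deligiannidis (2025) extended IMF to trees. Their TreeDSBM algorithm finds good Wasserstein barycentres in four to six iterations on several benchmarks. It performs worse on a high-dimensional image benchmark whose optimal maps are simple, and they suggest that the edges exchange information too rarely. They also discuss ways of reducing the need to iterate.

This raises a question about the whole family of methods. Could a better initial coupling, reference process or exchange between edges make a few stages sufficient? If not, can inexact bridge matching solve the problem in polynomially many stages at all?

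**Contributions.** We answer both questions for discrete-time schemes, bounded marginals, and a learner that is accurate only on its training distribution.

- Every scheme with batch size and path length at most $Q$ and excess loss $\delta$ needs $\Omega(d/\log(Q/\delta))$ stages in the worst case. Below this number, its barycentre can be essentially no better than one of the inputs (Theorem 3.2).
- The order is sharp when the computation within a stage is unrestricted (Proposition 3.4).
- There is a scheme for every tree that uses polynomially many stages, polynomial-time operations apart from fitting, and inverse-polynomial accuracy (Theorem 3.5).

**Table 1:** Stages needed for small constant accuracy, when $Q$ and $1/\delta$ are sufficiently large polynomials in $d$.

| Computation within a stage | Necessary | Sufficient |
|---|---|---|
| Unrestricted | $\Omega(d/\log d)$ | $O(d/\log d)$ |
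| Polynomial time | $\Omega(d/\log d)$ | $\mathrm{poly}(d)$ |

## 2 Background

### 2.1 Tree-structured transport and Wasserstein barycentres

Let $(\mathcal V,\mathcal E)$ be a tree with edge lengths $T^e$, normalised so that $\sum_e 1/T^e=1$. Marginals $\mu_i$ on the unit ball of $\mathbb R^d$ are prescribed on a set $\mathcal S\subset\mathcal V$ of $\ell$ vertices. The tree-structured problem (Haasler et al., 2021) is

$$
\mathrm{OPT}=\min\{\mathbb E\,c(Y): Y_i\sim\mu_i,\ i\in\mathcal S\},\qquad c(y)=\sum_{(u,v)\in\mathcal E}\frac{\|y_u-y_v\|^2}{T^{(u,v)}} .
$$

A random vector $(Y_v)_{v\in\mathcal V}$ is an **$\varepsilon$-solution** if $\mathbb E\,c(Y)\le \mathrm{OPT}+\varepsilon$ and $W_2(\mathrm{Law}(Y_i),\mu_i)\le\varepsilon$ for all $i\in\mathcal S$.

On a star with lengths $1/\lambda_i$, the optimal law at the centre is the barycentre with weights $\lambda_i$ (Agueh and Carlier, 2011). The tree SB with volatility $\sigma$ is the entropic regularisation of this problem with parameter $2\sigma^2$ (Noble et al., 2023).

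### 2.2 Inexact Markovian projection

We work on a time grid, as in Gushchin et al. (2024). The Markovian projection of a random path $Z=(Z_0,\dots,Z_m)$ is the chain with transitions $\mathrm{Law}(Z_t\mid Z_{t-1})$. A model with transitions $M_1,\dots,M_m$ has excess loss

$$
\mathcal L(M)=\sum_{t=1}^m\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_t\mid Z_{t-1})\,\big\Vert\,M_t(Z_{t-1},\cdot)\big). \tag{1}
$$

This is the amount by which the model misses the minimum in the KL characterisation of the projection. Its continuous-time counterpart is the squared $L^2$ error of the drift divided by $2\sigma^2$.

## 3 Bridge-matching schemes for tree-structured costs

### 3.1 A general class of schemes

**Definition 3.1 (Scheme).** A scheme with $K\ge1$ stages and width $Q\ge2$ starts from a state $S_0$. This consists of a random seed and at most $Q$ independent samples from specified marginals, each rounded by a fixed map. Stage $k$ has three parts.

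1. Fixed functions of $S_{k-1}$ produce a training path $Z=(Z_0,\dots,Z_m)$, with $m\le Q$, and starting points $Z_0^1,\dots,Z_0^Q$.
2. A learner returns transitions $M_1,\dots,M_m$ for the law of $Z$. They do not depend on the realisation of the state.
3. The chain is run independently from each starting point. Appending the $Q$ paths to $S_{k-1}$ gives $S_k$.

The output is a fixed function of $S_K$. All variables take values in finite sets, which may be arbitrarily large.

For $\delta\in(0,1)$, the learner is **$\delta$-accurate** if $\mathcal L(M)\le\delta$ at every stage. The scheme **has error $\varepsilon$ at accuracy $\delta$** if it outputs an $\varepsilon$-solution for all marginals on the unit ball and every $\delta$-accurate learner.

The functions in this definition are arbitrary. They may resample hidden vertices, draw bridges of any reference process, lift the data to another space or solve OT on a minibatch. Path states may carry edge labels and conditioning variables, so one stage can train all edges jointly. Each model is used in the stage that trains it, and can be trained again later.

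After discretisation, a TreeDSBM iteration on a star takes two stages, one towards the centre and one away from it. Each time reversal in IPF takes one stage.

### 3.2 A lower bound for every scheme

**Theorem 3.2 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $0<p\le1/8$, and take any scheme for two marginals with output $\hat Y\in\mathbb R^d$ and*

$$
K\log(Q/\delta)\le c\,p^5d .
$$

*Then there are finitely supported $\mu_1,\mu_2$ on the unit sphere and a $\delta$-accurate learner such that:*

*(a) The equal-weight barycentre $\nu^*$ is unique, and $W_2^2(\mu_1,\nu^*)\le p(1+p)$. The optimal maps from $\nu^*$ to the marginals are $\mathrm{id}\mp\nabla h$, for a smooth $h$ with $\|\nabla^2h\|_{\mathrm{op}}\le C\sqrt p$.*

*(b) The output satisfies*

$$
\mathbb P\big(\mathrm{dist}(\hat Y,\operatorname{supp}\nu^*)^2\le p(1-2p)\big)\le e^{-p^5d/100}.
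$$

*Consequently,*

$$
W_2^2(\mathrm{Law}(\hat Y),\nu^*)\ge\big(1-3p-e^{-p^5d/100}\big)\,W_2^2(\mu_1,\nu^*).
$$

The learner in the proof is close to ideal. It returns the exact Markovian projection of a training law in which a fraction at most $\delta/Q$ of the paths has been replaced.

**Corollary 3.3.** *On the equal-weight star with two leaves, a scheme with error $1/100$ at accuracy $\delta$ has $K\ge c'd/\log(Q/\delta)$ stages, where $c'>0$ is absolute.*

The hard marginals consist of exponentially many close pairs $(x_j,y_j)$ in random positions. A Markovian projection can connect $x_j$ to $y_j$ only at a state where both have a substantial influence. We show that two independent points rarely share such a state. Hypercontractivity then gives the same conclusion for a close pair. Each stage amplifies the remaining interaction by at most a polynomial in $Q/\delta$. The proof is in Appendix A.

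### 3.3 Upper bounds

**Proposition 3.4 (Sharpness).** *For every tree, $\varepsilon\in(0,1)$ and $Q\ge\max(\ell,2)$, there is a scheme with*

$$
K=\lceil Cd\log(2/\varepsilon)/\log Q\rceil
$$

*stages that has error $\varepsilon$ at accuracy $\delta=c\,\varepsilon^4/K^2$. Here $c$ and $C$ are absolute.*

This scheme has exponentially long states. They can be avoided at a polynomial cost in the number of stages.

**Theorem 3.5 (Polynomial scheme).** *For every tree with rational edge lengths and every $\varepsilon\in(0,1)$, there is a scheme with error $\varepsilon$ at accuracy $\delta$ for which $K$, $Q$, $1/\delta$ and the running times of all its fixed functions are polynomial in $d$, $1/\varepsilon$ and the description length of the tree.*

The marginals need only be bounded. The difficulty is that the pairs used by an optimal plan can be exponentially rare in the training data, so the learner may ignore them. We therefore first convert sample access into an error-correcting encoding of slightly perturbed marginals. All later computation is carried out on this encoding. Both upper bounds are proved in Appendix B.

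### 3.4 Connection to TreeDSBM and IPF

The instances in Theorem 3.2 are mild deformations of a common template, like the image benchmark of Howard et al. (2025). The theorem does not identify the cause of the errors on that benchmark. It does show that unrestricted communication between edges cannot give a guarantee with a bounded number of stages for this type of input.

The obstruction persists at positive noise. On these instances the tree SB has transport cost at most $\mathrm{OPT}+3\sigma^2d$, because the optimal matching has mutual information at most $d$. It is therefore a $1/100$-solution when $\sigma^2\le1/(300d)$. If the coordinates are rescaled to have unit size, this is a constant volatility.

Some dependence on $\delta$ is necessary. An exact denoiser for $\mu_2$, started at $x_j$, finds $y_j$ in one stage. The point $x_j$ is exponentially atypical for that denoiser's training law, however, so the loss (1) does not control its behaviour there. IPF relies on evaluations of this kind.

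## 4 Discussion

**Related work.** Gentiloni Silveri, Conforti and Durmus (2025) prove exponential convergence of exact IMF under convexity conditions and a long time horizon. Sokolov and Korotin (2025) treat finite state spaces. Hertrich, Chambolle and Delon (2025) give non-optimal fixed points of rectified flow. These results concern particular iterations. Altschuler and Boix-Adserà (2022) prove NP-hardness of barycentres, whereas our lower bound allows unlimited computation. Xun and Price (2026) give query lower bounds for sampling with a fixed score oracle, without retraining.

Several ideas come from theoretical computer science. Random close pairs and hypercontractivity are standard in lower bounds for near-neighbour search (Motwani, Naor and Panigrahy, 2007; Panigrahy, Talwar and Wieder, 2010). A threshold of order $n/\log n$ also occurs for nested conditional sampling in cryptography (Haitner et al., 2007). Alternating learning with self-correction is due to Impagliazzo and Wigderson (2001), and to Trevisan and Vadhan (2007) for polynomial space. We use the arithmetisation of Shen (1992), with oracles as in Aaronson and Wigderson (2009), and random rounding as in Saks and Zhou (1999). The additional ingredients here are the interaction estimate for Markovian projections and the encoding of an unknown distribution from samples.

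**Limitations.** The lower bound is a worst case over marginals and accurate learners, and the learner is not restricted to Gaussian transitions. Samplers that combine several chains at every time step, through guidance or shared noise, use one stage per step in our accounting. Adversarial solvers that optimise directly over maps are outside the model. The scheme of Theorem 3.5 has algebraic regression targets that we do not expect a neural network to fit.

**Conclusion and future work.** In this model, inexact bridge matching computes barycentres of arbitrary bounded marginals in polynomially many stages, and nearly linearly many are necessary. We have not determined the exact exponent for polynomial-time schemes. It also remains open whether the lower bound survives when only trainings are counted and sequential reuse of trained models is free.

# Appendix

Appendix A proves the lower bound and Appendix B proves the upper bounds. We identify measures on finite sets with vectors and write $|\cdot|$ for the $\ell^1$ norm. The letter $C$ denotes absolute constants. Other notation is local to each appendix.

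## A Proof of the lower bound

Put $R=Q/\delta\ge2$. Taking $c$ small in the hypothesis forces $p^5d$ to exceed any given absolute constant.

### A.1 The marginals

Let $\Sigma=\{\pm d^{-1/2}\}^d$. A *close pair* $(x,y)$ has $x$ uniform on $\Sigma$, and $y$ obtained from $x$ by flipping each coordinate independently with probability $p$. Take $N=\lceil e^{p^4d}\rceil$ independent close pairs $(x_j,y_j)$, and set

$$
\mu_1=\frac1N\sum_j\delta_{x_j},\qquad \mu_2=\frac1N\sum_j\delta_{y_j},\qquad m_j=\frac{x_j+y_j}2 .
$$

By Hoeffding's inequality, the following hold outside an event of probability at most $Ne^{-2p^4d}+8N^2e^{-d/128}\le1/2$:

$$
\|x_j-y_j\|^2\le4p(1+p),\qquad |\langle u,v\rangle|\le\tfrac18\quad\text{for }u\in\{x_j,y_j\},\ v\in\{x_{j'},y_{j'}\},\ j\ne j'. \tag{2}
$$

Under (2), $\|x_j-y_{j'}\|^2\ge7/4>4p(1+p)$ for $j\neq j'$. Matching $x_j$ with $y_j$ is therefore the unique optimal plan, and $\nu^*$ is uniform on the $m_j$.

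These midpoints are more than distance $1$ apart. Take a fixed smooth cutoff $\chi$ that equals $1$ near $0$ and vanishes beyond $1/2$. The function

$$
h(u)=\sum_j\chi(\|u-m_j\|)\,\langle y_j-m_j,\,u-m_j\rangle
$$

then proves part (a).

### A.2 The reference run

Let $w$ assign positive weights to the points of two disjoint copies of $\Sigma$. Normalising on each copy gives two marginals. Put $\eta=\delta/(4Q)$ and $\Gamma=Q/\eta$.

The *reference run* at $w$ executes the scheme on these marginals with the following learner. At each stage, let $\tilde Z$ equal the training path $Z$ with probability $1-\eta$. For each $a\le Q$, let it equal the constant path at $Z_0^a$ with probability $\eta/Q$. The learner returns the exact Markovian projection of $\tilde Z$. Write $\Lambda_k(w)$ for the resulting law of $S_k$.

A stage consists of at most $Q^2$ *steps*, each of which appends one transition to one path. Consider a step from time $t-1$ to $t$, and use the following notation.

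- $A$ is the law of all variables generated before the step.
- $A_z$ is its restriction to the event that the path is currently at $z$.
- $B$ is the law of $(\tilde Z_{t-1},\tilde Z_t)$, and $B_z=B(z,\cdot)$.

The law $B$ is the image of $\Lambda_{k-1}$ under a fixed Markov kernel. The law after the step is the direct sum over $z$ of

$$
F(A_z,B_z)=A_z\otimes B_z/|B_z| .
$$

At every step,

$$
|A_z|\le\Gamma|B_z|. \tag{3}
$$

For $t=1$ this follows from the definition of $\tilde Z$. It persists because the marginals of the simulated path and of $\tilde Z$ evolve under the same transitions. We omit states with $B_z=0$; the set of these states does not depend on $w$.

For nonzero nonnegative vectors, $\big|B/|B|-B'/|B'|\big|\le2|B-B'|/|B|$. Hence (3) gives

$$
|F(A_z,B_z)-F(A'_z,B'_z)|\le|A_z-A'_z|+2\Gamma|B_z-B'_z| . \tag{4}
$$

The coefficient of the first term is exactly $1$. Errors therefore add over the steps of a stage, and multiply only from one stage to the next.

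**Lemma A.1 (Sensitivity).** *There is $L=R^{CK}$ such that each law $P$ among the $A$, $B$ and $\Lambda_k$ above has the following properties.*

*(i) If $w$ and $w'$ have total weight at least $N$ on each copy of $\Sigma$, then $|P(w)-P(w')|\le L|w-w'|/N$.*

*(ii) Every entry $f$ of $P$ satisfies*

$$
\sum_uw_u|\partial_uf|\le Lf,\qquad\sum_{u,v}w_uw_v|\partial_u\partial_vf|\le L^2f .
$$

*Proof.* Part (i) holds for $\Lambda_0$ with constant $2Q$. By (4), each stage multiplies the constant by at most $1+2\Gamma Q^2$.

For (ii), put $D_u=w_u\partial_u$. Say that a positive function $f$ has order at most $\lambda$ if

$$
\sum_u|D_u\log f|\le\lambda,\qquad\sum_{u,v}|D_uD_v\log f|\le\lambda^2 .
$$

Orders add under products and quotients. A positive linear combination of any number of functions of order $\lambda$ has order at most $2\lambda$. Indeed, its logarithmic gradient is an average of theirs. Its logarithmic Hessian is the same average of their Hessians plus the covariance of their gradients, so it has entrywise norm at most $3\lambda^2$.

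The nonzero entries of $\Lambda_0$ thus have order at most $6Q$. If those of $\Lambda_{k-1}$ have order $\lambda$, each transition probability in stage $k$ has order at most $4\lambda$. All entries arising in that stage then have order at most $(1+4Q^2)\lambda$. Finally, order $\lambda\ge1$ implies (ii) with constants $\lambda$ and $3\lambda^2$. ∎

### A.3 Interaction between two data points

For four objects indexed by $00,10,01,11$, write $\Delta P=P^{11}-P^{10}-P^{01}+P^{00}$. For a fixed step, put $G_z=(A_z/\Gamma,\,B_z)$ and $G=(G_z)_z$. Then $|B_z|\le|G_z|\le2|B_z|$. Define

$$
\Psi(g,\alpha,\beta)=\frac{\alpha\beta}{g+\alpha+\beta}.
$$

**Lemma A.2 (One step).** *Fix $z$ and omit it from the notation. Take four pairs $(A,B)$ satisfying (3), and put*

$$
g=|G^{00}|,\qquad\alpha=|G^{10}-G^{00}|,\qquad\beta=|G^{01}-G^{00}|.
$$

*Then*

$$
|\Delta F|\le|\Delta A|+C\Gamma\big(|\Delta B|+\Psi(g,\alpha,\beta)\big).
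$$

*Proof.* By symmetry, assume $\alpha\ge\beta$. If $\alpha\ge g/8$, then $\beta\le10\Psi$. By (4),

$$
|\Delta F|\le|F^{11}-F^{10}|+|F^{01}-F^{00}|\le|\Delta A|+2\Gamma|\Delta B|+4\Gamma\beta ,
$$

which proves the claim in this case.

Otherwise $\alpha,\beta\le b/4$, where $b=|B^{00}|$. Let $\kappa(B)$ be $B$ divided by the sum of its entries. Consider the parallelogram with vertices $B^{00}$, $B^{10}$, $B^{01}$ and $B^\circ=B^{10}+B^{01}-B^{00}$. On it, the sum of the entries is at least $b/2$ and the norm is at most $3b/2$. The first and second derivatives of $\kappa$ there are bounded by $C/b$ and $C/b^2$. Also $|\kappa(B^{11})-\kappa(B^\circ)|\le4|\Delta B|/b$. It follows that

$$
|\kappa^{11}-\kappa^{10}|\le\frac{C(\beta+|\Delta B|)}b,\qquad|\kappa^{11}-\kappa^{01}|\le\frac{C(\alpha+|\Delta B|)}b,\qquad|\Delta\kappa|\le\frac{C\alpha\beta}{b^2}+\frac{4|\Delta B|}b .
$$

Insert these bounds into the identity

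$$
\begin{aligned}
\Delta F={}&\Delta A\otimes\kappa^{11}+(A^{10}-A^{00})\otimes(\kappa^{11}-\kappa^{10})\\
&+(A^{01}-A^{00})\otimes(\kappa^{11}-\kappa^{01})+A^{00}\otimes\Delta\kappa .
\end{aligned}
$$

The left factors of the last three terms have norms at most $\Gamma\alpha$, $\Gamma\beta$ and $\Gamma b$. Since $\alpha\beta/b\le3\Psi$, the claim follows. ∎

We now choose a random base weight $W$ as the sum of three parts:

- total weight $1$ spread uniformly over each copy of $\Sigma$;
- weight $1$ at $x_j$ in the first copy and at $y_j$ in the second, for $j<N$;
- $N_0=\lceil N^{0.9}\rceil$ independent *auxiliary atoms* in the first copy, with uniform positions and independent uniform weights in $[0,1]$.

Let $e_x$ and $e'_y$ denote unit weights in the first and second copies. For a fixed step, put

$$
g_z=|G_z(W)|,\qquad\alpha_z(x)=|G_z(W+e_x)-G_z(W)|,\qquad\beta_z(y)=|G_z(W+e'_y)-G_z(W)| .
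$$

Lemma A.1(i) gives

$$
\sum_z\alpha_z(x)\le2L/N,\qquad\sum_z\beta_z(y)\le2L/N. \tag{5}
$$

**Lemma A.3 (Independent points).** *If $x$ and $x'$ are uniform on $\Sigma$, and $x,x',W$ are independent, then*

$$
\mathbb E\sum_z\Psi\big(g_z,\alpha_z(x),\alpha_z(x')\big)\le14L^3N^{-1.1}.
$$

*Proof.* Write $G^{t,s}=G(W+te_x+se_{x'})$.

*Mixed differences.* If $t$ and $s$ are independent and uniform in $[0,1]$, the atoms $(x,t)$ and $(x',s)$ are exchangeable with the auxiliary atoms. Sum over ordered pairs of atoms and use Lemma A.1(ii), with $|G|\le2$. This gives

$$
\mathbb E\int_0^1\!\!\int_0^1ts\,|\partial_t\partial_sG^{t,s}|\,dt\,ds\le2L^2/N_0^2 .
$$

Use this bound where $t,s\ge N^{-0.2}$, and Lemma A.1(i) on the two remaining strips. For every $s\in[0,1]$ we obtain

$$
\mathbb E\,|G^{1,s}-G^{1,0}-G^{0,s}+G^{0,0}|\le8LN^{-1.2}+2L^2N^{-1.4}\le10L^2N^{-1.2}. \tag{6}
$$

*An integral bound for $\Psi$.* Put $a_z=\alpha_z(x)$ and $v(s)=\int_0^s|\partial_rG_z^{0,r}|\,dr$. Then $|G_z^{0,s}|\le g_z+v(s)$ and $v(1)\ge\alpha_z(x')$. Therefore

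$$
\int_0^1\frac{a_z|\partial_sG_z^{0,s}|}{|G_z^{0,s}|+a_z}\,ds\ \ge\ a_z\log\Big(1+\frac{\alpha_z(x')}{g_z+a_z}\Big)\ \ge\ \Psi\big(g_z,a_z,\alpha_z(x')\big).
$$

Let $s_0=N^{-0.1}$. By Lemma A.1(i), the range $s\le s_0$ contributes at most $2Ls_0/N$ after summing over $z$. For $s>s_0$ the integrand is at most $a_z\iota_z(s)/s_0$, where

$$
\iota_z(s)=s\,|\partial_sG_z^{0,s}|\big/|G_z^{0,s}|\le L .
$$

Replace $a_z$ by $a_z^s=|G_z^{1,s}-G_z^{0,s}|$. By (6), this costs at most $10L^3N^{-1.2}/s_0$ in expectation.

*Exchangeability.* The quantity $a_z^s$ depends on the auxiliary atoms and on $(x',s)$ only through the weight vector $W+se_{x'}$. The analogues of $\iota_z$ for these $N_0+1$ atoms sum to at most $L$, by Lemma A.1(ii). Since $\sum_za_z^s\le2L/N$,

$$
\mathbb E\int_0^1\sum_za_z^s\,\iota_z(s)\,ds\le\frac L{N_0}\cdot\frac{2L}N .
$$

The three contributions total at most $2LN^{-1.1}+10L^3N^{-1.1}+2L^2N^{-1.8}$. ∎

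**Lemma A.4 (Close pairs).** *If $(x,y)$ is a close pair independent of $W$, then*

$$
\mathbb E\sum_z\Psi\big(g_z,\alpha_z(x),\beta_z(y)\big)\le11L^2N^{-1-p/40}.
$$

*Proof.* Put $\varphi_z=\alpha_z/\sqrt{g_z+\alpha_z}$ and $\psi_z=\beta_z/\sqrt{g_z+\beta_z}$. The summand is at most $\varphi_z(x)\psi_z(y)$.

Let $\rho=1-2p$, and take norms with respect to the uniform measure on $\Sigma$. The hypercontractive inequality (Bonami, 1970) states that

$$
\mathbb E[\varphi(x)\psi(y)]\le\|\varphi\|_{1+\rho^2}\|\psi\|_2
$$

for all functions $\varphi,\psi$ on $\Sigma$. By interpolation, $\|\varphi\|_{1+\rho^2}\le\|\varphi\|_1^\theta\|\varphi\|_2^{1-\theta}$, where $\theta=(1-\rho^2)/(1+\rho^2)\ge p$.

Apply this conditionally on $W$, and then use Hölder's inequality in $(z,W)$. The required expectation is at most

$$
\Big(\mathbb E\sum_z\|\varphi_z\|_1^2\Big)^{\theta/2}\Big(\mathbb E\sum_z\|\varphi_z\|_2^2\Big)^{(1-\theta)/2}\Big(\mathbb E\sum_z\|\psi_z\|_2^2\Big)^{1/2}.
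$$

Since $\varphi_z^2\le\alpha_z$ and $\psi_z^2\le\beta_z$, the last two sums are at most $2L/N$ by (5). For the first, note that

$$
\varphi_z(x)^2\varphi_z(x')^2\le2\,\Psi\big(g_z,\alpha_z(x),\alpha_z(x')\big)\,\big(\alpha_z(x)+\alpha_z(x')\big).
$$

Cauchy–Schwarz, Lemma A.3 and (5) give

$$
\mathbb E\sum_z\|\varphi_z\|_1^2\le\big(28L^3N^{-1.1}\cdot4L/N\big)^{1/2}\le11L^2N^{-1.05}.
$$

Substituting these bounds proves the lemma. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

*The reference run misses the midpoints.* Consider the four reference runs at

$$
W^{ab}=W+a\,e_{x_N}+b\,e'_{y_N},\qquad a,b\in\{0,1\},
$$

and put $D_k=\mathbb E|\Delta\Lambda_k|$. The initial samples from the two marginals are independent, so $D_0\le(2Q/N)^2$.

In stage $k$, each step has $\sum_z|\Delta B_z|\le|\Delta\Lambda_{k-1}|$. Sum Lemma A.2 over states and steps, and apply Lemma A.4:

$$
D_k\le(1+C\Gamma Q^2)D_{k-1}+C\Gamma Q^2L^2N^{-1-p/40}.
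$$

Hence $D_K\le R^{CK}N^{-1-p/40}$.

For any fixed $v\in\mathbb R^d$,

$$
\mathbb P\big(\|v-m_N\|^2\le p(1-2p)\ \big|\ x_N\big)\le e^{-2p^4d}. \tag{7}
$$

To see this, clip each coordinate of $v$ to the interval between $0$ and the corresponding coordinate of $x_N$. This can only reduce the distance. The squared distance is then an average of $d$ independent variables in $[0,1]$, each with mean at least $p(1-p)$. Hoeffding's inequality gives (7). The same bound holds conditionally on $y_N$.

Let $E_j$ be the event that $\|\hat Y-m_j\|^2\le p(1-2p)$. Then

$$
\Lambda_K^{11}(E_N)\le|\Delta\Lambda_K|+\Lambda_K^{10}(E_N)+\Lambda_K^{01}(E_N).
$$

The run at $W^{10}$ does not use $y_N$, and the run at $W^{01}$ does not use $x_N$. So (7) bounds the expectations of the last two terms. The $N$ pairs enter $W^{11}$ symmetrically, and therefore

$$
\mathbb E\,\Lambda_K^{11}\Big(\bigcup_jE_j\Big)\le R^{CK}N^{-p/40}+2Ne^{-2p^4d}\le5e^{-p^5d/80}
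$$

for $c$ small enough. Fix a realisation that satisfies (2) and for which $\Lambda_K^{11}(\bigcup_jE_j)\le10e^{-p^5d/80}$.

*The same transitions are accurate for the true marginals.* Run the scheme on $\mu_1,\mu_2$, with a learner that returns the transitions of the reference run at $W^{11}$.

Each $\mu_i$ is at most $1+3N^{-0.1}$ times the corresponding reference marginal. The two runs use the same transitions. Every state law of the true run is therefore at most $\kappa_0=(1+3N^{-0.1})^Q$ times its reference counterpart.

For small $c$ we have $6Q^2/\delta\le N^{0.1}$. The law of each true training path is then at most

$$
\kappa_0/(1-\eta)\le e^{\delta/Q}
$$

times the law of the corresponding $\tilde Z$. By the chain rule, each term of (1) is at most the KL divergence between the two laws of $(Z_{t-1},Z_t)$, which is at most $\delta/Q$. So the learner is $\delta$-accurate.

Since $\kappa_0\le2$, the true probability of $\bigcup_jE_j$ is at most $20e^{-p^5d/80}\le e^{-p^5d/100}$. This proves (b). The last assertion of the theorem follows from $(1-2p)/(1+p)\ge1-3p$. ∎

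*Proof of Corollary 3.3.* Take $p=1/100$, and suppose the hypothesis of Theorem 3.2 holds. Apply the theorem to the output $\hat Y=(Y_1+Y_2)/2$.

On the resulting instance, a $1/100$-solution satisfies $\mathbb E\|Y_1-Y_2\|^2\le4(\mathrm{OPT}+0.01)\le0.081$. By Markov's inequality, with probability at least $0.89$ we have $\|Y_1-Y_2\|\le1$ and each $Y_i$ lies within $0.09$ of $\operatorname{supp}\mu_i$.

The two nearby atoms are then within $1.18<\sqrt{7/4}$ of each other, so they form a pair $(x_j,y_j)$. Thus $\|\hat Y-m_j\|\le0.09<\sqrt{p(1-2p)}$, which contradicts (b). ∎

## B Proofs of the upper bounds

We use two elementary facts about the unit ball. First, $W_2^2\le4\,\mathrm{TV}$. Second, moving each observed vertex by at most $r$ in expectation changes the expected cost by at most $8r$. Optimal hidden vertices are harmonic averages of the observed ones, so they also lie in the ball.

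All models in this appendix have $m=1$. We call $Z_0$ the input and $Z_1$ the label. By Pinsker's inequality, the mean total variation error of a model is at most $\sqrt\delta$.

### B.1 Proof of Proposition 3.4

Put $\varepsilon_1=\varepsilon/C$, and round samples to an $\varepsilon_1$-net of size $M\le(3/\varepsilon_1)^d$. Start with a list containing one sample of $\bigotimes_i\mu_i$. At each stage, train with a constant input and the current list as label. Concatenate $Q$ independent outputs to form the next list.

By induction, the list after stage $k$ can be coupled with $Q^k$ independent samples so that the expected fraction of differing entries is at most $k\sqrt\delta$. We have $Q^K\ge M/\varepsilon_1^4$ and $K\sqrt\delta\le\varepsilon_1^2$. Each empirical marginal is therefore within expected total variation $2\varepsilon_1^2$ of the rounded $\mu_i$.

Output a sample from an optimal plan for the empirical marginals, to sufficient finite precision. The two facts above show that this is an $\varepsilon$-solution. ∎

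### B.2 Testing and correcting a model

For a randomised function $h$ on $\mathbb F^k$, where $\mathbb F$ is a finite field, put $\mathrm{dist}(h,g)=\mathbb P(h(z)\ne g(z))$ with $z$ uniform. Calls to $h$ use independent randomness.

**Self-correction.** Suppose $g$ has total degree at most $D$, the field has more than $D+1$ elements, and $\mathrm{dist}(h,g)\le1/(4D+4)$. Given any $z$, choose a uniform direction $v$ and call $h(z+tv)$ at $D+1$ distinct nonzero values of $t$. Interpolation returns $g(z)$ with probability at least $3/4$. In particular, $g$ is unique. Repetition makes the failure probability exponentially small.

**Testing.** Over a prime field with at least $D+2$ elements, define

$$
\mathrm{rej}_D(h)=\mathbb P\Big(\sum_{i=0}^{D+1}(-1)^i\tbinom{D+1}ih(z+iv)\ne0\Big),
$$

with $z$ and $v$ uniform. If $\deg g\le D$, then $\mathrm{rej}_D(h)\le(D+2)\,\mathrm{dist}(h,g)$.

Conversely, Rubinfeld and Sudan (1996) prove that a deterministic $h$ with $\mathrm{rej}_D(h)\le1/(2(D+2)^2)$ is within distance $2\,\mathrm{rej}_D(h)$ of a polynomial of degree at most $D$.

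**Lemma B.1.** *Let $D\le n$ and $\tau=1/(100(n+2)^3)$. If a randomised $h$ has $\mathrm{rej}_D(h)\le2\tau$, then it is within distance $1/(4D+4)$ of a polynomial of degree at most $D$.*

*Proof.* Let $h^*(z)$ be a most likely value of $h(z)$. Given the other calls, exactly one value of $h(z)$ passes the test. Hence $\mathrm{dist}(h,h^*)\le\mathrm{rej}_D(h)$, and so $\mathrm{rej}_D(h^*)\le(D+3)\,\mathrm{rej}_D(h)$.

The cited theorem applies to $h^*$. It gives a polynomial within distance $(2D+7)\,\mathrm{rej}_D(h)\le1/(4D+4)$ of $h$. ∎

### B.3 Proof of Theorem 3.5

Let $\varepsilon_1$ be the reciprocal of an integer, of order $\varepsilon^2/C$. Round samples to strings of $n=O(d\log(2d/\varepsilon))$ bits, with error at most $\varepsilon_1$. We arrange that every string represents a point of the ball.

Up to $2\ell$ models can share a stage by including a random tag in the input. Each then has mean total variation error at most $\delta_1=2\ell\sqrt\delta$. We choose $\delta$ last.

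**Step 1: encoding a marginal.** Let $\mu$ be one of the rounded marginals; all $\ell$ are treated in parallel. Put $J=n/\varepsilon_1$, and take a prime $q>\max(J,n+1)$ of polynomial size. We use polynomials over $\mathbb F_q$ in the variables $z_{j,0},z_{j,1}$, for $1\le j\le n$.

The seed contains independent pairs $r_j=(t_j,o_j)$ for $0\le j<n$. They are uniform on fine grids in $[\tau,2\tau]\times[0,1)$.

Proceed from $j=n-1$ down to $j=0$. The level-$j$ model takes the input $(r_{\ge j},b,z)$, with $b\in\{0,1\}^j$, and returns a field element. For fixed $r_{\ge j}$ and $b$, denote this randomised function of $z$ by $h_b$. At level $n$, set $h_b=0$.

Together with the level-$(j+1)$ model, we train a model of bit $j+1$ of a sample given its first $j$ bits. Let $\hat p(b)$ be the probability that it returns $1$ on input $b$. Once these two models are fixed, make the following definitions for every $b\in\{0,1\}^j$ and $a\in\{0,1\}$.

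- If $\mathrm{rej}_{n-j-1}(h_{ba})\le t_j$, let $g_{ba}$ be the polynomial given by Lemma B.1. Otherwise let $g_{ba}=0$.
- Set
$$
H_b(z)=\lfloor J\hat p(b)+o_j\rfloor+z_{j+1,0}\,g_{b0}(z)+z_{j+1,1}\,g_{b1}(z).
$$

Thus $H_b$ is a polynomial of degree at most $n-j$, however the learner has behaved.

To train level $j$, take $b$ to be the prefix of a fresh sample and take $z$ uniform. Estimate $\hat p(b)$ and the two rejection probabilities by repeated calls. Evaluate $g_{b0}(z)$ and $g_{b1}(z)$ by self-correction, and use the resulting value of $H_b(z)$ as the label. All these calls can be chosen in advance, so they fit in one stage.

The three estimated numbers are independent of $r_j$. They are therefore unlikely to lie near a threshold or a rounding boundary. For any prescribed inverse polynomial $\xi$, polynomially many calls make the label correct with probability at least $1-\xi$. The trained model then satisfies

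$$
\mathbb E_{r,\;b\sim\mu}\,\mathrm{dist}(h_b,H_b)\le\xi+\delta_1 .
$$

Call $b$ *good* if $\mathrm{dist}(h_b,H_b)\le\tau/(n+2)$. By Markov's inequality, a random prefix of any given length fails to be good with probability at most

$$
\zeta=(n+2)(\xi+\delta_1)/\tau .
$$

A good nonempty prefix passes its test, and uniqueness gives $g_b=H_b$.

Associate with $b$ the monomial $\prod_{i\le|b|}z_{i,b_i}$. It divides the monomial of $b'$ exactly when $b$ is a prefix of $b'$. Hence, if all nonempty prefixes of $b$ are good, the coefficient of its monomial in $H_\varnothing$ is $\lfloor J\hat p(b)+o_{|b|}\rfloor$.

Read every such coefficient as an integer in $\{0,\dots,q-1\}$, divide it by $J$, and clip it to $[0,1]$. These numbers are the conditional probabilities of a law $\hat\mu$ on $\{0,1\}^n$, which depends on $r$. Coupling one bit at a time gives

$$
\mathbb E_r\,\mathrm{TV}(\hat\mu,\mu)\le n(1/J+\delta_1)+n^2\zeta\le3\varepsilon_1, \tag{8}
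$$

provided $\xi$ and $\delta_1$ are sufficiently small inverse polynomials.

Write $H^i$ for the polynomial $H_\varnothing$ of marginal $i$. Outside a set of seeds of probability $\ell\zeta$, the level-$0$ models evaluate every $H^i$ at any point by self-correction.

**Step 2: transport in polynomial space.** Suppose we can evaluate the $H^i$. Their coefficients, and hence the masses of the $\hat\mu_i$, are then computable in polynomial space by interpolation.

For $x\in\{0,1\}^{n\ell}$, let $\bar c(x)\in[0,4]$ be the cost with optimal hidden vertices, rounded down to a multiple of $\varepsilon_1$. On laws $\pi$ of $x$, consider the convex function

$$
\Phi(\pi)=\langle\bar c,\pi\rangle+\varepsilon_1^{-1}\sum_i|\pi_i-\hat\mu_i| .
$$

Start with $\pi^0$ uniform, and iterate

$$
\pi^{t+1}(x)\propto\pi^t(x)\big(1-\gamma f_t(x)\big),\qquad f_t(x)=\bar c(x)+\varepsilon_1^{-1}\sum_i\operatorname{sign}\big(\pi^t_i(x_i)-\hat\mu_i(x_i)\big).
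$$

The vector $f_t$ is a subgradient of $\Phi$ at $\pi^t$, with entries bounded by $B=4+\ell/\varepsilon_1$. For $\gamma B\le1/2$, the multiplicative weights bound (Arora, Hazan and Kale, 2012) gives

$$
\frac1T\sum_{t<T}\langle f_t,\pi^t-\pi\rangle\le\gamma B^2+\frac{n\ell}{\gamma T}\qquad\text{for every }\pi .
$$

Take $\gamma=\varepsilon_1/(2B^2)$ and $T=\lceil2n\ell/(\gamma\varepsilon_1)\rceil$. The average $\bar\pi$ of the iterates satisfies

$$
\Phi(\bar\pi)\le\mathrm{OPT}(\hat\mu)+\varepsilon_1\le5 .
$$

Its marginals are therefore within $5\varepsilon_1$ of the $\hat\mu_i$ in $\ell^1$, and its cost is at most $\mathrm{OPT}(\hat\mu)+2\varepsilon_1$.

The unnormalised weights $\prod_{s<t}(1-\gamma f_s(x))$ have a common denominator of polynomial length. Each sign at time $t$ is found by summing these weights exactly and recomputing earlier signs when needed. The recursion has depth $T$, so it uses polynomial space.

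Inverse transform sampling now gives a deterministic polynomial-space machine with oracles $H^i$. It maps a polynomial-length seed $\omega$ to a sample whose law is within total variation $\varepsilon_1$ of $\bar\pi$.

**Step 3: running the machine with inexact models.** Let the machine compute one requested output bit. Give it configurations of $s$ bits and a unique absorbing accepting configuration.

There is a polynomial $P_0(u,v)$, of polynomial degree, that equals on Boolean inputs the indicator that $u$ steps to $v$. Ordinary steps are expressed by arithmetising a Boolean formula. An oracle step contributes the factor

$$
1-\big(H^i(z(u))-a(v)\big)^{q-1},
$$

where the query $z(u)$ and the answer $a(v)$ are linear functions of their binary digits. The formula checks that these digits encode integers below $q$.

Reachability in $2^s$ steps is obtained by applying

$$
P(u,v)\ \mapsto\sum_{w\in\{0,1\}^s}P(u,w)P(w,v)
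$$

$s$ times. Split each application into one product, $s$ sums over a single bit, and $2s$ linearisations of the form

$$
f\mapsto(1-u_i)f|_{u_i=0}+u_if|_{u_i=1},
$$

one for each coordinate of $u$ and $v$. Linearisation preserves Boolean values and does not increase the total degree.

We obtain polynomials $P_0,\dots,P_I$, with $I=O(s^2)$ and degrees bounded by a polynomial $D$. Each is computable from two evaluations of its predecessor. Evaluating $P_I$ at the initial and accepting configurations gives the requested bit.

Work over an extension $\mathbb F_{q^e}$ of polynomial size with more than $D+1$ elements. We can still evaluate $H^i$ there. Write a point as $\sum_{k\le e}\theta_kz^{(k)}$, where $(\theta_k)$ is a basis of the extension and each $z^{(k)}$ is a vector over $\mathbb F_q$. The polynomial $a\mapsto H^i(\sum_ka_kz^{(k)})$ has degree below $q$. Interpolate it from its $q^e$ values on $\mathbb F_q^e$, and evaluate it at $a=\theta$.

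Now use one stage for each $P_k$. The input is $(r,u)$ with $u$ uniform. The label is $P_k(u)$, computed by self-correction of the previous model. Again, all calls can be chosen in advance.

Call a seed $r$ *correct at level $k$* if the $k$th model is within distance $1/(4D+4)$ of $P_k$ for that seed. For a seed correct at the preceding level, repetition makes the label wrong with probability at most $\delta_1$. By Markov's inequality, the probability of being correct at the preceding level but not at level $k$ is at most $8(D+1)\delta_1$.

So $r$ is correct at the last level except with probability

$$
\ell\zeta+8(I+1)(D+1)\delta_1 .
$$

The quantities $I$ and $D$ do not depend on $\xi$ or $\delta$. Inverse-polynomial choices therefore make this probability at most $\varepsilon_1$.

In the last stage, draw $\omega$ and recover all output bits by self-correction, with total failure probability at most $\varepsilon_1$. Then append the optimal hidden vertices.

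By (8) and Step 2, each output marginal is within total variation $C\varepsilon_1$ of the rounded $\mu_i$. The expected cost is at most $\mathrm{OPT}+C\varepsilon_1$. With our choice of $\varepsilon_1$, this is an $\varepsilon$-solution. The scheme has $n+I+O(1)$ stages, and each uses polynomially many calls and polynomial-time operations. ∎
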